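# Flows on Few Paths: Tight NP-Hardness in Directed Networks and the Cost of Packing First

Claude

*Autonomous unpublished manuscript*

Martens and Skutella showed that an algorithm which selects one path per commodity from a given path decomposition can miss the minimum congestion of an unsplittable flow by a factor Ω(log m / log log m), where m is the number of edges. In the first part of this article we extend this bound, for directed networks, to all polynomial-time algorithms, assuming only P ≠ NP. The result holds for acyclic networks with unit capacities and unit demands, and it matches randomized rounding up to a constant factor. Hardness of this order was previously known under the stronger assumption that NP has no randomized algorithms with running time $n^{O(\log\log n)}$. The second part concerns the factor 2 that Martens and Skutella lose when reducing k-splittable flows with path capacities to unsplittable flows. For size capacities we lower it to $(7+\sqrt{13})/6<1.768$. For weight capacities, when demands may exceed edge capacities, no polynomial-time reduction that fixes the path loads and keeps the network loses a constant below 2, unless P = NP.

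**Keywords:** multicommodity flow; unsplittable flow; k-splittable flow; congestion; hardness of approximation; randomized rounding

## 1. INTRODUCTION

### 1.1. Problem Definition

In the *unsplittable flow problem* (UFP) each commodity must send its entire demand along a single path. We want to minimize the *congestion*, the factor by which the edge capacities must be multiplied to accommodate the flow. An instance meets the *balance condition* if no demand is larger than any capacity.

The *k-splittable flow problem* (k-SFP) of Baier, Köhler, and Skutella [4] allows a bounded number of paths per commodity. Martens and Skutella [13] added *path capacities*: the demand is packed into containers of given sizes, and each container travels along one path. They distinguish two variants.

1. With *weight capacities*, a container occupies as much of an edge as it actually carries.
2. With *size capacities*, a nonempty container occupies its full size.

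Throughout, m is the number of edges.

### 1.2. Related Results from the Literature

Under the balance condition, the randomized rounding of Raghavan and Thompson [16] approximates the minimum congestion within O(log m / log log m). Raghavan [15] gave a deterministic version. Leighton, Rao, and Srinivasan [12] proved a matching integrality gap for digraphs. Martens and Skutella [13, Theorem 1] proved a matching lower bound for *path-selecting* algorithms, which keep one path per commodity from a decomposition of an optimal fractional flow. Their bound is unconditional and also covers undirected graphs. It depends on a badly chosen decomposition, however, and their instances are easy to solve by other means.

The known lower bounds of growing order for arbitrary algorithms use assumptions stronger than P ≠ NP. For digraphs, Chuzhoy and Naor [8] obtained Ω(log log m) unless NP ⊆ DTIME($n^{O(\log\log\log n)}$). Andrews and Zhang [2] obtained $(\log m)^{1-\varepsilon}$ unless NP ⊆ ZPTIME($n^{\mathrm{polylog}\,n}$). The order log m / log log m was reached by Chuzhoy and Khanna [7] and by Chuzhoy, Guruswami, Khanna, and Talwar [6]. The latter article is the closest to ours. It compares against edge-disjoint solutions, and it assumes that NP has no randomized algorithms with running time $n^{O(\log\log n)}$. For undirected graphs, Andrews et al. [1] proved hardness Ω(log log m / log log log m), also by a randomized superpolynomial reduction.

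For both variants of the k-SFP with path capacities, Martens and Skutella [13, Theorems 2 and 3] turn a ρ-approximation for the UFP into a 2ρ-approximation. They first pack the containers and then route them, and they ask whether the factor 2 is tight. A related two-stage problem is speed-robust scheduling, studied by Eberle et al. [11], in which jobs are grouped into bags before the machine speeds are known.

### 1.3. Contribution of this Article

In Section 3 we show that approximating the minimum congestion in acyclic digraphs within c log m / log log m is NP-hard, for some constant c > 0. The reduction is deterministic and runs in polynomial time. The barrier of [13] therefore applies to every polynomial-time algorithm unless P = NP. Compared with [6, 7], we remove both the randomness and the superpolynomial size of the reduction. We do not recover the stronger bounds of [6] on the number of commodities routable with low congestion, and we make no claim about undirected graphs.

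Several ingredients are borrowed. As in [13], many different combinations of paths are given a common edge, and we nest these meeting places in intervals in the manner of [8, 12]. Unwanted paths are excluded by coordinates that paths accumulate, as in the labeling schemes of [2, 6, 7], together with a convexity argument going back to Behrend [5]. Our main task is to force a congested edge without a random construction. We do this by adding one path at a time with a sampler, in the spirit of Nisan and Zuckerman [14], and by a second moment argument.

Sections 4 and 5 treat the question about the factor 2, for reductions that pack first and keep the network. With weight capacities the factor is optimal unless P = NP, even if the packing may depend on the whole instance. The instances showing this violate the balance condition, which the reductions of [13] do not need. With size capacities the factor is not optimal, and we improve it to $(7+\sqrt{13})/6$.

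## 2. PROBLEM DEFINITION AND NOTATION

A network is a digraph with positive edge capacities. A commodity has a source, a sink, and a positive demand. In the k-SFP it also has a list of containers of positive sizes, whose total size is at least the demand. A solution gives each container a *load* not exceeding its size, and a source-sink path. The loads of a commodity must add up to its demand.

The usage of an edge is the total load (weight capacities) or the total size (size capacities) of the nonempty containers on it. The congestion is the least number, at least 1, that bounds all ratios of usage to capacity. OPT denotes the minimum congestion.

A *packing algorithm* reads an instance $\Pi_k$ of the k-SFP and fixes all loads. This defines a UFP instance $\Pi_u$ on the same network, with one commodity per nonempty container. Its demand is the load or the size of the container, according to the variant. The algorithm has *loss* λ if always $\mathrm{OPT}(\Pi_u)\le\lambda\,\mathrm{OPT}(\Pi_k)$. A ρ-approximate solution of $\Pi_u$ then gives a λρ-approximate solution of $\Pi_k$.

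We write $[n]=\{1,\dots,n\}$ and take logarithms to base 2. We use three known results.

**Fact 1** ([3, 9, 17]; see [10, Section 1]). *There is a constant q with the following property. A 3-CNF formula of length N can be transformed in deterministic polynomial time into a list U of constraints, each on q variables, over an alphabet Σ of size $(\log N)^{O(1)}$. If the formula is satisfiable, some assignment satisfies all constraints. Otherwise no assignment satisfies more than a fraction $(\log N)^{-q-1}$ of them.*

This lies in the proven range of the sliding scale conjecture. By adding dummy variables we may assume that the q variables of a constraint are distinct. We may also assume that every variable occurs in a constraint.

**Fact 2** (strong samplers; [19, Theorem 1], building on [20]). *Let $0<\delta\le\varepsilon<1$ and let b be a positive integer. There are $\ell=b+O(\log(1/\delta))$, $\Delta=O((\varepsilon^{-2}\log(1/\delta))^2)$, and a polynomial-time computable map $\omega:\{0,1\}^\ell\times\{0,\dots,\Delta-1\}\to\{0,1\}^b$ such that, for all $f_0,\dots,f_{\Delta-1}:\{0,1\}^b\to[0,1]$,*

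$$\Pr_x\Big[\Big|\frac1\Delta\sum_{s}\big(f_s(\omega(x,s))-\mathbb E f_s\big)\Big|>\varepsilon\Big]\le\delta .$$

**Fact 3** (small-bias lists). *There is a constant C such that, for all integers P, R ≥ 2, one can compute in time polynomial in P and R a list $g(1),\dots,g(R)\in\mathbb Z_P^2$ with the following property. For every $f:\mathbb Z_P^2\to[0,1]$ and uniformly random y, the average $\bar f(y)=\frac1R\sum_\xi f(y+g(\xi))$ has variance at most $C\log P/R$.*

By Parseval's identity it suffices that every nontrivial character has average $O(\sqrt{\log P/R})$ in absolute value on the list. A random list achieves this by Hoeffding's inequality, and the method of conditional probabilities [15] finds one.

## 3. A LOWER BOUND FOR ALL POLYNOMIAL-TIME ALGORITHMS

**Theorem 1.** *There are a constant c > 0 and a deterministic polynomial-time algorithm that maps every sufficiently long 3-CNF formula φ, of length N, to a UFP instance G(φ). The instance is an acyclic digraph with m ≥ N edges, unit capacities, and unit demands, and it has the following properties.*

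*(a) If φ is satisfiable, all commodities can be routed on disjoint paths.*

*(b) If φ is unsatisfiable, every routing of a fraction θ of the commodities has an edge that lies on at least $c\,\theta\log m/\log\log m-2$ paths.*

The commodities are divided into D ≈ log N / log log N levels. Each commodity represents a constraint, and its path selects values for the variables of that constraint. The network works in rounds, each of which inspects one variable and hashes its value to a level. Only paths whose value is hashed to their own level must enter certain shared paths, which we call rails. A consistent assignment thus admits one level per round. If no such assignment exists, many levels are admitted in some round, and we show that they meet on a rail.

*Parameters.* Apply Fact 1 to φ. Let D be the least power of two that is at least log N / log log N. For large N we have 7 ≤ D ≤ log N. Number the tuples in $\Sigma^q$ by $1,\dots,A$ and call them *options*. An option is *valid* for a constraint if it satisfies that constraint.

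Let γ be the largest power of 1/2 with $\gamma\le 1/(2qDA|\Sigma|)$, and put

$$\varepsilon=\frac{\gamma^2}{(A+3)D^3},\qquad \delta=\frac{\gamma^{2D}}{(A+2)D^4}.$$

Let F be a field whose order R is the least power of two with $R\ge N|U|/\delta$. Take the sampler of Fact 2 with these ε and δ and with range $F^6$.

Let $\mathcal H$ be a pairwise independent family of maps Σ → [D] of polynomial size, for example the affine maps between binary encodings. A *round* is a triple (v, h, x), where v is a variable, $h\in\mathcal H$, and $x\in\{0,1\}^\ell$. Number the rounds $0,\dots,T-1$ and put

$$L=T\Delta^D,\qquad P=L(A+D)^2+1,\qquad Y=\mathbb Z_P^2,\qquad Z=\mathbb Z_P^3 .$$

Let $g:F\to Y$ be the list of Fact 3.

The numbers A, 1/γ, and 1/ε are $(\log N)^{O(1)}$, and the Dth power of such a number is $N^{O(1)}$. Hence 1/δ and R are polynomial in N, and Δ is $(\log N)^{O(1)}$. It follows that T, L, and P are polynomial in N as well. For large N the choice of R gives

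$$\frac1R\le\delta\le\varepsilon\qquad\text{and}\qquad \frac{2\Delta\, C\log P}{\varepsilon^2R}\le\delta. \tag{1}$$

For a variable v let $U_v$ be the set of constraints containing it. Fix a map $u_v:F\to U_v$ that takes every value at least $R/(2|U_v|)$ times. For j ∈ [D] and a ∈ [A] put

$$e_j=(1,j,j^2)\in Z,\qquad w_a=(a,a^2)\in Y.$$

We read $\omega=(\omega',\omega'')\in F^3\times F^3$ as the map $i\mapsto\omega[i]=i\omega'+\omega''$ from F to $F^3$, where the first entry of ω′ is replaced by 1 if it is 0. The first coordinate of ω[i] then determines i. For uniform ω, each ω[i] is uniform. For $i_1\ne i_2$, the pair $(\omega[i_1],\omega[i_2])$ is within total variation distance 1/R of uniform.

*The network.* For each $(z,y,i)\in Z\times Y\times F$ there is a directed path, called a *rail*. For every *step* $\tau=0,\dots,L-1$ it has two nodes, with *times* τ + 1/3 and τ + 2/3. It visits its nodes in order of time.

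Level j ∈ [D] divides the steps into $n_j=T\Delta^j$ consecutive *periods* of $\Delta^{D-j}$ steps each, numbered from 0. Period t of level j belongs to round $\lfloor t/\Delta^j\rfloor$ and has *digit* t mod Δ.

There is a further node, called a *station*, for each tuple

$$(j,t,z,u,\sigma,y),\qquad j\in[D],\quad 0\le t\le n_j,\quad z\in Z,\quad u\in U,\quad \sigma\in F,\quad y\in Y .$$

Its time is $t\Delta^{D-j}$. If $t<n_j$ and a is valid for u, its *a-successor* is the station $(j,t+1,z+e_j,u,\sigma,y+w_a)$.

Consider period t of level j, with round (v, h, x) and digit s. We *attach* rail (z, y, i) to the station

$$\big(j,\,t,\,z,\,u_v(\kappa),\,\sigma,\,y+g(\xi)\big),\qquad\text{where }(\sigma,\xi,\kappa)=\omega(x,s)[i]. \tag{2}$$

At most one rail is attached to a station, because σ determines i, which in turn determines ξ and y. A valid option is *forced* at the station (2) if the value b that it gives to v has h(b) = j. At a station without a rail, no option is forced.

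Each station with $t<n_j$ contributes the following edges.

- If it has a rail, there is an edge from the station to the first node of that rail in period t of level j.
- For each forced option a, there is an edge from the last node of that rail in the same period to the a-successor.
- For each valid option a that is not forced, there is a *direct* edge from the station to its a-successor.

Finally, there is a commodity for each tuple (j, z, u, σ, y). Its source is the station (j, 0, z, u, σ, y). Its sink is a new node of time L + 1, which is entered from the stations

$$(j,\,n_j,\,z+n_je_j,\,u,\,\sigma,\,y+n_jw_a),\qquad a\text{ valid for }u .$$

Time increases along every edge, so the network is acyclic. It can be built in polynomial time, and m ≥ R ≥ N.

**Lemma 1.** *The source-sink paths of commodity (j, z, u, σ, y) correspond to the valid options a of u. The path of a visits exactly the stations $(j,t,z+te_j,u,\sigma,y+tw_a)$ for $t=0,\dots,n_j$. After station $t<n_j$ it traverses the attached rail throughout period t if a is forced there, and it takes the direct edge otherwise.*

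**Proof.** The paths described exist. Consider any source-sink path, and let $j_1,\dots,j_n$ be the levels of the stations that it enters. These stations have distinct integer times in [L], so n ≤ L.

Stations and rails both have a z-coordinate. It increases by $e_{j'}$ when a station of level j′ is entered, and it does not change when a rail is entered or followed. Therefore

$$\sum_{r=1}^n(1,j_r,j_r^2)\equiv n_j\,(1,j,j^2)\pmod P .$$

All entries are nonnegative and smaller than P, so equality holds over the integers. Thus $n=n_j$ and $\sum_r(j_r-j)^2=0$. The path consequently visits only stations of level j, one for each t.

Between stations t and t + 1 the path either takes a direct edge, or enters the attached rail and leaves it at the end of period t. In both cases it arrives at the $a_t$-successor of station t, for some valid option $a_t$. It uses the rail exactly when $a_t$ is forced.

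Since the path reaches its sink, $\sum_t(a_t,a_t^2)\equiv n_j(a,a^2)\pmod P$ for some valid a. Again equality holds over the integers. Hence $\sum_t(a_t-a)^2=0$, and all $a_t$ equal a. ∎

**Proof of Theorem 1(a).** Take an assignment that satisfies all constraints, and route each commodity with the option it prescribes. Commodities with the same j and u are translated by the same vectors, so no station is used twice. Consider a rail node in round (v, h, x), and let b be the value of v. Only level h(b) can use this node. It can do so only from the one station to which the rail is attached in the current period of that level. Hence the paths are node-disjoint. ∎

For part (b), let φ be unsatisfiable and fix a routing of a fraction θ of the commodities. The *class* (j, z) consists of the commodities with these first two coordinates. All classes have the same size.

A value b is *popular* for a variable v in class (j, z) if the following holds for a fraction at least $1/(qD|\Sigma|)$ of the triples $(u,\sigma,y)\in U_v\times F\times Y$: commodity (j, z, u, σ, y) is routed, and its option gives v the value b. The class is *good* for (v, h) if h(b) = j for some popular value b of v.

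**Lemma 2.** *There are a variable v and a map $h\in\mathcal H$ with*

$$\sum_{j=1}^D\Pr_{z\in Z}\big[(j,z)\text{ is good for }(v,h)\big]\ \ge\ \frac{\theta D-2}{2q}.$$

**Proof.** We use the standard list decoding argument. Draw v by choosing a uniform constraint and then one of its q variables uniformly. Given v, the constraint is uniform in $U_v$.

Fix a class, and let θ′ be the fraction of its commodities that are routed. Call a variable *rich* if it has at least D popular values in this class. Each routed commodity of the class is of one of three kinds.

1. Its option gives some variable an unpopular value. Such commodities form a fraction at most $q|\Sigma|/(qD|\Sigma|)=1/D$ of the class.
2. Its constraint contains a rich variable. Such commodities form a fraction at most $q\Pr[v\text{ is rich}]$.
3. Its constraint has no rich variable and is satisfied by popular values.

Give each variable a uniformly random popular value, or any value if it has none. A constraint of the third kind is then satisfied with probability at least $D^{-q}$. No assignment satisfies more than a fraction $D^{-q-1}$ of U, so the third kind forms a fraction at most 1/D. Altogether, $\Pr[v\text{ is rich}]\ge(\theta'-2/D)/q$.

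Now fix D popular values of a rich variable, and let X count those that a uniform $h\in\mathcal H$ maps to j. Pairwise independence gives $\mathbb EX=1$ and $\mathbb EX^2\le2$, so $\Pr[X>0]\ge1/2$. The class is therefore good for (v, h) with probability at least $(\theta'-2/D)/(2q)$. Average over z, sum over j, and choose (v, h) attaining the expectation. ∎

Fix this pair (v, h). We give each class (j, z) an option $a_{j,z}$ and a set $S_{j,z}\subseteq Y\times F\times F$ of density exactly γ. For a good class we require:

> (∗) For every $(y,\sigma,\kappa)\in S_{j,z}$, commodity $(j,z,u_v(\kappa),\sigma,y)$ is routed with option $a_{j,z}$, and this option gives v a value b with h(b) = j.

This is possible. Take a popular value b with h(b) = j. One of the A options accounts for a fraction at least $1/(qDA|\Sigma|)$ of the triples (u, σ, y) while giving v the value b. Passing from u to κ costs at most a factor 2, which leaves density at least γ. Since γR is an integer, we can pass to a subset of density γ. For the other classes we choose $a_{j,z}$ and $S_{j,z}$ arbitrarily.

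Draw $x\in\{0,1\}^\ell$, $z\in Z$, and digits $s_1,\dots,s_D$ uniformly and independently. Let $t_0$ be the number of the round (v, h, x), and put

$$t_j=\Delta t_{j-1}+s_j,\qquad z_j=z-t_je_j,\qquad a_j=a_{j,z_j}.$$

Period $t_j$ of level j belongs to round $t_0$, has digit $s_j$, and contains step $t_D$. We say that $(y,i)\in Y\times F$ *passes level j* if

$$\big(y+g(\xi)-t_jw_{a_j},\ \sigma,\ \kappa\big)\in S_{j,z_j},\qquad\text{where }(\sigma,\xi,\kappa)=\omega(x,s_j)[i].$$

**Lemma 3.** *With probability at least 1 − 1/D, some pair (y, i) passes all D levels.*

**Proof.** Let Λ be the fraction of pairs that pass all levels. We estimate $\mathbb E\Lambda^\nu$ for ν ∈ {1, 2}. Draw ν further independent uniform pairs $(y_r,i_r)$, and let $J_j$ indicate that all of them pass level j. Then $\mathbb E\Lambda^\nu=\mathbb E[J_1\cdots J_D]$. Let $\bar J_j$ be the average of $J_j$ over $s_j$, with everything else fixed. We claim that

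$$\Pr\big[\,|\bar J_j-\gamma^\nu|>(A+3)\varepsilon\,\big]\le(A+2)\delta. \tag{3}$$

To prove this, fix $s_1,\dots,s_{j-1}$, so that $t_{j-1}$ is a function of x. Put

$$z'=z-\Delta t_{j-1}e_j,\qquad y_r^a=y_r-\Delta t_{j-1}w_a\quad(a\in[A]).$$

For each fixed a, the tuple $W_a=\big(z',(y_r^a,i_r)_{r\le\nu}\big)$ is uniform and independent of x.

For an option a, a digit s, and $\omega\in F^6$, write $\omega[i_r]=(\sigma_r,\xi_r,\kappa_r)$. Let $f_s^a(\omega)$ be the indicator of the event

$$a_{j,\,z'-se_j}=a\qquad\text{and}\qquad\big(y_r^a-sw_a+g(\xi_r),\,\sigma_r,\,\kappa_r\big)\in S_{j,\,z'-se_j}\ \text{ for all }r\le\nu .$$

The functions $f_s^a$ depend only on $W_a$, and $\bar J_j=\sum_a\frac1\Delta\sum_sf_s^a(\omega(x,s))$. Apply Fact 2 separately for each a, conditionally on $W_a$. Except with probability at most Aδ,

$$\Big|\bar J_j-\frac1\Delta\sum_s\sum_a\mathbb E_\omega f_s^a\Big|\le A\varepsilon. \tag{4}$$

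For a given s, only the option $a=a_{j,z'-se_j}$ contributes to the inner sum. Let f(y) be the fraction of pairs (σ, κ) with $(y,\sigma,\kappa)\in S_{j,z'-se_j}$. The mean of f is γ. With $\bar f$ as in Fact 3, put $\mu_{s,r}=\bar f(y_r^a-sw_a)$.

Given z′, the function f and the option a are fixed, and the argument $y_r^a-sw_a$ is uniform. By Fact 3, Chebyshev's inequality, and (1), all of the at most 2Δ numbers $\mu_{s,r}$ are within ε of γ, except with probability at most δ.

If ν = 1, then $\mathbb E_\omega f_s^a=\mu_{s,1}$. If ν = 2, then $i_1\ne i_2$ except with probability 1/R ≤ δ, and in that case $\mathbb E_\omega f_s^a$ is within 1/R ≤ ε of $\mu_{s,1}\mu_{s,2}$. Outside the exceptional events, $\mathbb E_\omega f_s^a$ is therefore within 3ε of $\gamma^\nu$ for every s. Together with (4), this proves (3).

Let $M_j=\mathbb E[J_1\cdots J_j]$ and $M_0=1$. The indicators $J_1,\dots,J_{j-1}$ do not depend on $s_j$. By (3) and the choice of ε and δ,

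$$|M_j-\gamma^\nu M_{j-1}|\le\gamma^\nu D^{-3}M_{j-1}+\gamma^{2D}D^{-4}.$$

Iterating this inequality gives

$$\gamma^{\nu D}\big((1-D^{-3})^D-D^{-3}\big)\ \le\ M_D\ \le\ \gamma^{\nu D}\big((1+D^{-3})^D+D^{-3}\big).$$

Thus $\mathbb E\Lambda\ge\gamma^D(1-2D^{-2})$ and $\mathbb E\Lambda^2\le\gamma^{2D}(1+3D^{-2})$. The Cauchy–Schwarz inequality yields

$$\Pr[\Lambda>0]\ge\frac{(\mathbb E\Lambda)^2}{\mathbb E\Lambda^2}\ge1-\frac7{D^2}\ge1-\frac1D .\qquad ∎$$

**Proof of Theorem 1(b).** Call level j *active* if the class $(j,z_j)$ is good for (v, h). Each $z_j$ is uniform, so by Lemma 2 the expected number of active levels is at least (θD − 2)/(2q). The outcomes in which the event of Lemma 3 fails contribute at most 1 to this expectation. Hence there is an outcome with at least θD/(2q) − 2 active levels in which some pair (y, i) passes all levels.

Let j be active and write $(\sigma,\xi,\kappa)=\omega(x,s_j)[i]$. By (∗), the commodity

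$$\big(j,\ z_j,\ u_v(\kappa),\ \sigma,\ y+g(\xi)-t_jw_{a_j}\big)$$

is routed with option $a_j$. By Lemma 1 it visits the station $(j,t_j,z,u_v(\kappa),\sigma,y+g(\xi))$. By (2), rail (z, y, i) is attached to this station, and by (∗), option $a_j$ is forced there. So the commodity uses the edge joining the two nodes of step $t_D$ on that rail.

This edge is the same for all active levels. It therefore lies on at least θD/(2q) − 2 paths. Since $N\le m\le N^{O(1)}$, we have D = Ω(log m / log log m). ∎

**Corollary 1.** *For some constant c′ > 0 it is NP-hard to approximate the minimum congestion for the UFP within c′ log m / log log m, even in acyclic digraphs with unit capacities and unit demands. If every commodity may be split arbitrarily among k ≤ log m paths, the same holds with the factor c′ log m / (k log log m), whenever this factor is at least 1.*

**Proof.** Use G(φ). If some commodity has no path, φ is unsatisfiable by part (a). If φ is satisfiable, the optimum is 1. Otherwise, take any solution and keep the heaviest path of each commodity, which carries at least 1/k. By part (b) with θ = 1, the solution has congestion at least (c log m / log log m − 2)/k. So c′ = c/2 works for large m. ∎

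Together with [15, 16], this settles the order of approximability. If P ≠ NP, the best ratio achievable in deterministic polynomial time for the directed UFP under the balance condition is Θ(log m / log log m).

## 4. THE k-SPLITTABLE FLOW PROBLEM WITH WEIGHT CAPACITIES

We offer the commodities two networks that call for different packings. A good packing must suit a network in which routing is possible, and this reveals a satisfiable formula.

**Lemma 4.** *Let 0 < ε ≤ 1, and suppose that some deterministic polynomial-time packing algorithm for weight capacities has loss 2 − ε. Then, given two 3-CNF formulas φ and ψ of which at least one is satisfiable, one can point to a satisfiable one in polynomial time.*

**Proof.** Put $k=\lceil12/\varepsilon^2\rceil$ and θ = 1/(2k + 2). Pad both formulas so that the bound of Theorem 1(b) for this θ exceeds 2k. Take disjoint unions of copies of G(φ), and likewise of G(ψ), to obtain instances $G_1$ and $G_2$ with the same number of commodities. Both parts of Theorem 1 carry over. For part (b), observe that a routing of a fraction θ of a union routes at least this fraction in one of its members.

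The new network consists of

- k copies of $G_1$ with all capacities 2,
- k copies of $G_2$ with all capacities 1, and
- one copy of $G_2$ with all capacities k.

Commodity i gets a new source, with an edge to the ith source of every copy. It also gets a new sink, with an edge from the ith sink of every copy. These edges have the capacity of the respective copy. Every source-sink path passes through exactly one copy. Each commodity has demand 2k, one large container of size k, and k small containers of size 2.

The optimal congestion is 1. If φ is satisfiable, fill the small containers and send one through each copy of $G_1$. If ψ is satisfiable, send the full large container through the copy of capacity k. In addition, send one small container with load 1 through each copy of capacity 1.

Run the packing algorithm. Its containers admit a routing with congestion at most 2 − ε, which we fix for the analysis only. Call a commodity *heavy* if its large container has load at least 4. That container cannot use a copy of $G_1$, so it uses a copy of $G_2$.

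Now let a commodity not be heavy. Its small containers have less than 4 units of free space in total. Hence fewer than 4/ε of them have load at most 2 − ε, and these carry less than 8/ε. The remaining small containers carry more than

$$2k-4-8/\varepsilon\ \ge\ (2-\varepsilon)k .$$

None of them can use a copy of capacity 1, and they cannot all use the copy of capacity k. So one of them, with load greater than 1, uses a copy of $G_1$.

Suppose at least half of the commodities are heavy. Then one of the k + 1 copies of $G_2$ carries a container of load at least 1 for a fraction at least θ of the commodities. No edge lies on more than 2k of these paths, so ψ is satisfiable by Theorem 1(b). If fewer than half are heavy, the same argument for $G_1$ shows that φ is satisfiable. It therefore suffices to count the heavy commodities. ∎

We conclude with Selman's argument [18]. Given a formula, substitute 0 and 1 for one variable, keep the formula selected by Lemma 4, and repeat. We stop any run that exceeds its polynomial time bound and check the final assignment. This finds a satisfying assignment whenever one exists.

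**Theorem 2.** *Unless P = NP, no deterministic polynomial-time packing algorithm for the k-SFP with weight capacities has loss 2 − ε for a constant ε > 0. This holds already for acyclic networks with $O(\varepsilon^{-2})$ containers per commodity, where the balance condition is not imposed.*

The packing algorithm of [13] thus has the best possible constant loss.

## 5. THE k-SPLITTABLE FLOW PROBLEM WITH SIZE CAPACITIES

Here a packing amounts to choosing the containers that are used. As in [13], we treat each commodity separately and regard the containers of an optimal solution as bins. The rule of [13] prefers small containers. Ours accepts a large container whenever it is certain to fit. The first of its two tests is a volume bound of the kind used in [11].

Let $\alpha=(7+\sqrt{13})/6$, the larger root of $3\alpha^2-7\alpha+3$. Fix a commodity with demand d. We denote a container and its size by the same letter, and write size(B) for the total size of a set B. Let low(p) be the total size of all containers of the commodity that are smaller than p/α.

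Start with B = ∅ and examine the containers in order of nonincreasing size. *Accept* the current container p, adding it to B, if at least one of the following tests succeeds. Otherwise *reject* it.

- **(T1)** $\ \sum_{y\in B}(y+p)/\alpha+\mathrm{low}(p)<d$.
- **(T2)** $\ \mathrm{size}(B)+\mathrm{low}(p)<d$, and no rejected container has a size strictly between p and p/(α − 1).

Stop as soon as size(B) ≥ d.

**Lemma 5.** *Let O be any set of containers of the commodity with size(O) ≥ d. The accepted containers can be assigned to the members of O such that each b ∈ O receives total size at most αb.*

**Proof.** Call the members of O bins, and assign the containers in order of acceptance. If p is itself a bin and that bin is empty, put p there. Otherwise put p into any bin in which it fits.

Suppose that p fits nowhere. Let B be the set accepted before p, and let $\ell_b$ be the total size currently in bin b. Then

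$$\alpha b<\ell_b+p\qquad\text{for all }b\in O. \tag{5}$$

In particular, the empty bins have total size at most low(p).

Suppose p passed (T1). By (5), a nonempty bin has size at most the sum of (y + p)/α over the containers y in it. Hence size(O) is at most the left-hand side of (T1), which contradicts size(O) ≥ d.

Suppose p passed (T2). We claim that $\ell_b\ge b$ for every nonempty bin b. Otherwise $p\le\ell_b<b$, and (5) gives b < p/(α − 1). The container b was then examined before p, and by (T2) it was accepted. At that moment it was either put into its own bin, or that bin already held a container at least as large. In both cases $\ell_b\ge b$, which proves the claim. It follows that size(O) ≤ size(B) + low(p) < d, again a contradiction. ∎

**Lemma 6.** *The procedure reaches size(B) ≥ d.*

**Proof.** Suppose not. Then every container is examined, and at least one is rejected. Let p be the last rejected container, and let r be the first rejected container with r ≤ αp. Possibly r and p coincide. Let H be the total size accepted before r, and M the total size accepted between r and p.

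Every container smaller than r/α ≤ p is examined after p and is therefore accepted. Thus

$$H+M+\mathrm{low}(p)\ \le\ H+M+\mathrm{low}(r)\ <\ d. \tag{6}$$

So r met the first condition of (T2), and it must have violated the second. Hence some container smaller than r/(α − 1) was rejected before r. By the choice of r, that container is larger than αp. We obtain

$$\frac pr<\frac1{\alpha(\alpha-1)}. \tag{7}$$

Next, r failed (T1), and all containers accepted before it have size at least r. This gives $d\le2H/\alpha+\mathrm{low}(r)$. Together with (6),

$$H>0\qquad\text{and}\qquad M<\frac{2-\alpha}{\alpha}\,H. \tag{8}$$

The container p also failed (T1), so $d\le\big((1+p/r)H+2M\big)/\alpha+\mathrm{low}(p)$. Together with (6), this yields

$$(\alpha-1-p/r)\,H<(2-\alpha)\,M .$$

Substituting (7) and (8) and multiplying by α/H gives

$$\alpha(\alpha-1)-\frac1{\alpha-1}<(2-\alpha)^2 .$$

This inequality is equivalent to $3\alpha^2-7\alpha+3<0$, contrary to the choice of α. ∎

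By Lemma 6 the demand of each commodity can be distributed over its accepted containers. Take an optimal solution of $\Pi_k$, and apply Lemma 5 to each commodity, with O the set of containers that this solution uses. Send every accepted container along the path of its bin. The usage of each edge grows by at most a factor α.

**Theorem 3.** *The k-SFP with size capacities has a polynomial-time packing algorithm with loss $(7+\sqrt{13})/6<1.768$. Hence a ρ-approximate solution of the resulting UFP instance yields a 1.768ρ-approximate solution of the given instance.*

The packing does not look at the network and does not need the balance condition. It also remains polynomial when containers are given by sizes and multiplicities. Among containers of one size, the accepted ones come first, and their number is determined by the linear inequalities in (T1) and (T2) and in the stopping rule. As in [13], the UFP algorithm must then accept multiplicities as well.

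## CONCLUSION

In directed networks, the Ω(log m / log log m) lower bound for path-selecting algorithms holds for all polynomial-time algorithms unless P = NP. Our constant is small, and the exact constant in the approximation threshold is open. The reduction depends on edge directions and gives no bound for undirected graphs.

For reductions that pack first and keep the network, the factor 2 is optimal with weight capacities on general instances, unless P = NP. With size capacities it can be lowered below 1.768, and we do not know the best constant.
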